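# Nonquadratic Monotonicity Conditions and the Limits of a Lipschitzian Inverse Mapping Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levy showed that a kernel condition on the strict derivative characterizes Lipschitzian invertibility of max hypomonotone multifunctions. We ask whether hypomonotonicity can be replaced by another homogeneous condition on pairs of graph points. We describe such conditions by nondegenerate symmetric cones in $\mathbb R^{2n}$, $n\ge2$, and assume that the boundary of the cone is $C^1$ near one exposed point of one section. No convexity or rotational invariance is required. We prove that the theorem holds for all linear perturbations of the maximal multifunctions if and only if the cone is a linear image of the monotonicity cone. For every other such cone we construct a maximal multifunction with a linear perturbation that satisfies the kernel condition everywhere and has nowhere dense range. The same results hold for hypomonotonicity with a continuous direction-dependent modulus. An example shows that the smoothness assumption cannot be dropped in general.

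*Key words.* Kernel inverting Lipschitzian manifold, strict derivative, hypomonotonicity, Minty's theorem, quadric.

## 1. Introduction

A multifunction $S:\mathbb R^n\rightrightarrows\mathbb R^n$ has a *Lipschitzian localization* near $(\bar x,\bar y)\in\operatorname{gph}S$ if its graph coincides near that point with the graph of a Lipschitzian mapping defined around $\bar x$. The graph of the *strict derivative* $D_*S(\bar x|\bar y)$ consists of all limits of quotients $(z'-z)/t$, where $t\downarrow0$ and $z,z'\to(\bar x,\bar y)$ in $\operatorname{gph}S$.

Levy (2001) calls $\operatorname{gph}S$ a *kernel inverting Lipschitzian manifold* near a point if it coincides there with $A\operatorname{gph}F$, where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitzian and $A$ is an invertible matrix with zero upper left $n\times n$ block. Building on Kummer (1991), he proved the following.

**THEOREM 1.1** (Levy 2001, Theorem 1.2). *Suppose that $\operatorname{gph}S$ is a kernel inverting Lipschitzian manifold near $(\bar x,\bar y)$. Then $S$ has a Lipschitzian localization there if and only if $D_*S(\bar x|\bar y)(0)=\{0\}$.*

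In Levy's applications the manifolds come from max hypomonotone multifunctions. Locally, these are maximal subject to the requirement that every difference $(x,y)$ of two graph points satisfy
$$\langle x,y\rangle+r|x|^2\ge0. \tag{1}$$
By the theorem of Minty (1962), maximality supplies the manifold structure. This leads to Levy's inverse mapping theorem and to his stability criterion for variational conditions (Levy 2001, Theorems 1.3, 3.1 and 4.1). Theorem 1.1 itself makes no reference to (1), so one might expect to be able to relax (1) considerably. We show that arbitrarily small smooth changes of (1) can destroy these results.

Call $Q\subset\mathbb R^{2n}$ a *secant cone* if

- $Q$ is the closure of its interior, and $\lambda Q=Q$ for all real $\lambda\ne0$;
- there are $n$-dimensional subspaces $P$ and $V$ with $P\setminus\{0\}\subset\operatorname{int}Q$ and $V\cap Q=\{0\}$.

Any such $V$ is a *transversal*, and the compact sets $Q\cap(z+V)$, $z\notin V$, are *sections* of $Q$. A multifunction is *max $Q$-monotone* if its graph is maximal among the sets $G$ with $G-G\subset Q$.

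We say that $Q$ is *quadratic* if $Q=\{q\ge0\}$ for a quadratic form $q$ of signature $(n,n)$. Equivalently, $Q$ is the image of $\{\langle x,y\rangle\ge0\}$ under an invertible linear map. The cone (1) is quadratic.

We treat the secant cones that satisfy at least one of two conditions.

**(S)** *$Q$ has a smooth exposed point.* That is, some linear functional has a unique minimizer over some section, and the boundary of $Q$ is a $C^1$ hypersurface near that minimizer.

**(H)** $Q=\{(x,y):\langle x,y\rangle+\psi(x)\ge0\}$, where $\psi$ is continuous and $\psi(\lambda x)=\lambda^2\psi(x)$ for all real $\lambda$.

Condition (S) holds whenever the boundary is $C^1$ away from the origin, but it asks for smoothness only on one arbitrarily small patch. Condition (H) lets the constant $r$ in (1) depend on the direction of $x$.

**THEOREM 1.2.** *For $n\ge2$ and a secant cone $Q\subset\mathbb R^{2n}$ satisfying (S) or (H), the following are equivalent:*

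(a) *For every max $Q$-monotone $N$, every matrix $M$, and every $(\bar x,\bar y)$ in the graph of $S=M+N$, the inverse $S^{-1}$ has a Lipschitzian localization near $(\bar y,\bar x)$ if and only if*
$$0\in D_*S(\bar x|\bar y)(x)\quad\text{only for }x=0. \tag{2}$$

(b) *The graph of every max $Q$-monotone multifunction is a kernel inverting Lipschitzian manifold near each of its points.*

(c) *$Q$ is quadratic.*

When (c) fails, the inverse mapping theorem can fail at all points of a graph at once.

**THEOREM 1.3.** *Let $n\ge2$, and let $Q\subset\mathbb R^{2n}$ be a secant cone that satisfies (S) or (H) and is not quadratic. There is a max $Q$-monotone multifunction $N$, with $0\in N(0)$, having the following properties.*

(a) *Let $M$ be any matrix such that $\operatorname{gph}(-M)$ is a transversal; such matrices exist. Then $S=M+N$ satisfies (2) at every point of its graph, but its range is closed and nowhere dense.*

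(b) *No subset of $\operatorname{gph}N$ is homeomorphic to an $n$-dimensional ball.*

(c) *$N$ is also locally maximal at the origin: if $G'-G'\subset Q$ and $G'$ contains the part of $\operatorname{gph}N$ in some neighborhood of the origin, then $G'$ coincides with $\operatorname{gph}N$ near the origin.*

Some hypothesis on $Q$ is needed. In §5 we give a nonquadratic secant cone with corners for which (a) and (b) of Theorem 1.2 hold. We do not classify the cones that satisfy neither (S) nor (H).

The closest earlier results that we know concern norms or particular operator classes. Schönbeck (1966) showed that the extension theorem of Kirszbraun (1934) characterizes Hilbert spaces among pairs of Banach spaces of dimension at least two with strictly convex target; see also Schönbeck (1967). Crandall and Liggett (1971) showed that maximal accretive operators in $\ell_p^n$ need not be $m$-accretive when $n\ge2$, $1<p<\infty$ and $p\ne2$; see also Berens and Hetzelt (1986). Ryu et al. (2020, Proposition 3) gave three points that satisfy the monotonicity and Lipschitz inequalities but have no everywhere defined interpolant satisfying both. Here the cone need not come from a norm and its sections need not be convex. Under (S), the whole cone is recovered from one patch.

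Two ideas are borrowed. The observation that an extremal difference forces an extension to be affine on a segment is standard in the literature just cited. Recognizing a quadric from its intersections with lines is classical projective geometry (see Buekenhout 1969), although we prove the local statement that we need.

In §2 we construct the examples from a finite obstruction. In §§3 and 4 we show that such an obstruction exists under (S) and (H), respectively, unless $Q$ is quadratic. Section 5 applies the results to three modifications of (1).

## 2. Maximal multifunctions with nowhere dense range

Throughout, $n\ge2$ and $Q$ is a secant cone. We write $O$, $\Sigma$ and $U$ for its interior, boundary and complement. Each is invariant under nonzero scalars, and $\Sigma=\operatorname{cl}O\cap\operatorname{cl}U$. In coordinates $z=(w,v)\in P\oplus V$ there are constants $\alpha,L>0$ such that
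$$C:=\{|v|\le\alpha|w|\}\subset O\cup\{0\},\qquad Q\subset\{|v|\le L|w|\}.$$

A *$Q$-set* is a set $G$ with $G-G\subset Q$. It is *strict* if differences of distinct points lie in $O$. Every $Q$-set is the graph of an $L$-Lipschitzian mapping from a subset of $P$, its *domain*, into $V$. It is *full* if its domain is $P$, that is, if it meets every translate of $V$.

**LEMMA 2.1.** *Fullness does not depend on the transversal, and a full $Q$-set is a kernel inverting Lipschitzian manifold. If every maximal $Q$-set is full, then (a) and (b) of Theorem 1.2 hold.*

**PROOF.** Let $G$ be full, let $V'$ be any transversal, and let $\pi$ be the quotient map by $V'$. There is $c>0$ with $|\pi z|\ge c|z|$ on $Q$. Thus $\pi$ maps $G$, which is homeomorphic to $\mathbb R^n$, injectively onto a closed set. This set is open by invariance of domain, so it is the whole quotient.

The transversals form an open set of subspaces, so one of them has the form $\{y+Bx=0\}$. Hence $G=\{(F(u),u-BF(u)):u\in\mathbb R^n\}$ with $F$ Lipschitzian. In other words,
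$$G=\begin{bmatrix}0&I\\ I&-B\end{bmatrix}\operatorname{gph}F.$$

Finally, $\operatorname{gph}(M+N)^{-1}$ is an invertible linear image of $\operatorname{gph}N$. If the latter is full, the former is full for the image cone, and Theorem 1.1 applies to it. ∎

We say that $Q$ has the *four-point property* if every strict set of at most four points lies in a full $Q$-set. A set $F$ *blocks* a closed ball $B\subset P$ if no $Q$-set containing $F$ has $B$ in its domain.

**LEMMA 2.2.** (a) *Under the four-point property, every limit of strict sets of at most four points lies in a full $Q$-set.*

(b) *If the four-point property fails, some finite strict set blocks a ball.*

(c) *If $F$ blocks $B$, there is $\delta>0$ such that every set obtained by moving each point of $F$ by at most $\delta$ blocks $B$.*

**PROOF.** Let $G_j$ be $Q$-sets whose domains contain sets $B_1\subset B_2\subset\cdots$, respectively. Suppose that every point of a nonempty set $F$ is a limit of points of $G_j$. A subsequence converges in the Painlevé–Kuratowski sense (Rockafellar and Wets 1998, Theorem 4.18). Its limit is a $Q$-set containing $F$, and by the common Lipschitz bound its domain contains $\bigcup B_j$.

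Taking $B_j=P$ proves (a). Taking balls of radius $j$ proves (b), and taking $B_j=B$ proves (c), both by contradiction. ∎

**THEOREM 2.1.** *If a secant cone lacks the four-point property, then there is a multifunction $N$ with all the properties in Theorem 1.3.*

**PROOF.** Let $\Phi$ be a finite strict set blocking a ball $B$. Fix $\eta\in(0,1)$ with $(2+3L)\eta\le\alpha$. Choose $X\subset P\setminus\{0\}$, locally finite away from the origin, such that every nonzero $w\in P$ is within $\eta|w|$ of a point of $X$. The set $F_0=X\cup\{0\}$ is strict.

Call a set *pinned* if it contains $0$ and, for each $\xi\in X$, a point within $\eta|\xi|$ of $\xi$. Then
$$F\text{ pinned},\quad a-F\subset Q\quad\Longrightarrow\quad a\in C. \tag{3}$$
Indeed, let $a=(w,v)$. If $w=0$, then $a=0$. Otherwise $F$ has a point $(w',v')$ with $|w-w'|\le3\eta|w|$ and $|v'|\le2\eta|w|$, so $|v|\le(2+3L)\eta|w|$.

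A *frame* is a pinned strict set that differs from $F_0$ in finitely many points. Frames lie in $C$ by (3). Given a frame $F$ and $a\in C\setminus\{0\}$, there is a finite set $J\subset F\setminus\{0\}$ such that
$$a'-z\in O\quad\text{for all }z\in F\setminus J\text{ and all }a'\text{ in a fixed neighborhood of }a. \tag{4}$$
For small $z$ this holds because $a\in O$. For large $z$ it holds because $z\in P$. In particular, any nonzero point of a frame can be moved slightly without losing strictness.

Enumerate the closed balls $B_k\subset P$ with rational radii and nonzero rational centers $b_k$. We construct frames $F_k$ blocking $B_k$, and we let $\delta_k$ be the corresponding constant from Lemma 2.2(c).

If no $a\in b_k+V$ satisfies $a-F_{k-1}\subset Q$, put $F_k=F_{k-1}$. Otherwise choose such an $a$. By (3) and (4), only finitely many $z\in F_{k-1}$ have $a-z\notin O$, and none of them is $0$. Since $Q=\operatorname{cl}O$, we can move these points, one at a time, so that $a-z\in O$ and strictness is preserved.

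We make each move smaller than $2^{-k}\min\{1,\delta_1,\dots,\delta_{k-1}\}$. For a point that started at $\xi\in X$, we also make it smaller than $2^{-k}\eta|\xi|$, so that the set remains pinned. Now adjoin $a+\varepsilon\Phi$. For small $\varepsilon>0$ the resulting set $F_k$ is a frame, by (4). It blocks $b_k+\varepsilon B\subset B_k$, and hence it blocks $B_k$.

Each point converges under these moves. The limits form a pinned $Q$-set that blocks every $B_k$. Extend it by Zorn's lemma to a maximal $Q$-set $G$, and let $\operatorname{gph}N=G$. Then $G$ is closed, $G\subset C$ by (3), and the domain of $G$ contains no ball. Projection onto $P$ is injective on $G$, so invariance of domain gives Theorem 1.3(b).

Let $\operatorname{gph}(-M)$ be a transversal; we saw in Lemma 2.1 that such $M$ exist. The map $(x,y)\mapsto Mx+y$ is bi-Lipschitzian on $G$. Its image, the range of $M+N$, is therefore closed, and it contains no ball by Theorem 1.3(b). The graph of every strict derivative of $N$ lies in $Q$. Thus $0\in D_*(M+N)(\bar x|\bar y)(x)$ implies $(x,-Mx)\in Q$, and so $x=0$. This proves Theorem 1.3(a).

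Finally, let $G'$ be a $Q$-set containing $G\cap W$, where $W$ is a neighborhood of $0$. For all sufficiently small $a$ we have $z-a\in O$ for every $z\in C\setminus W$. If such an $a$ belongs to $G'$, then $G\cup\{a\}$ is a $Q$-set, and hence $a\in G$. This proves Theorem 1.3(c). ∎

## 3. Cones with a smooth exposed point

**THEOREM 3.1.** *A secant cone that satisfies (S) and has the four-point property is quadratic.*

We assume these hypotheses throughout the section. We first show that $\Sigma$ is a quadric near the exposed point, and then extend this conclusion along a line of that quadric.

Call $z$ *extreme* if it is an extreme point of the convex hull of a section, for some transversal. Nonzero multiples of extreme points are extreme. We say that $O$ is *convex along $z$* if $O\cap(a+\mathbb Rz)$ is convex for every $a$.

**LEMMA 3.1.** *Let $z$ be extreme. A full $Q$-set containing $a$ and $a+z$ contains the segment between them. Moreover, $O$ is convex along $z$.*

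**PROOF.** Let $V'$ be the relevant transversal. For $0<t<1$, let $p$ be the point of the full set in $a+tz+V'$. Both $(p-a)/t$ and $(a+z-p)/(1-t)$ belong to $Q\cap(z+V')$, and $z$ is a proper convex combination of them. Hence $p=a+tz$.

If $a,a+z\in O$, then $\{-a,0,z\}$ is a limit of strict sets. Lemma 2.2(a) and the first assertion give $a+tz\in Q$ for $0<t<1$. The hypothesis on $a$ is open, so $a+tz\in O$. The same argument applies to multiples of $z$. ∎

Suppose that $\Sigma$ is $C^1$ near a nonzero point $z\in\Sigma$. Then $O$ and $U$ lie on opposite sides of it. Let $T_z$ be the tangent hyperplane, and let $\ell_z$ be the unit functional with kernel $T_z$ that is positive toward $O$. By homogeneity, $\ell_z(z)=0$. Also, if $\ell_z(a)>0$, then $a+tz\in O$ and $a-tz\in U$ for all large $t$.

We call such a point $z$ a *recession point* if
$$a\in O,\quad\ell_z(a)>0\quad\Longrightarrow\quad a+tz\in O\ \text{ for all }t\ge0. \tag{5}$$
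This holds whenever $O$ is convex along $z$.

Let $z_*$ be the point given by (S), let $V$ be its transversal, and let $K_*$ be its section. We abbreviate $\ell_{z_*}$ and $T_{z_*}$ to $\ell_*$ and $T_*$.

**LEMMA 3.2.** *The functional $\ell_*$ is nonzero on $V$ and positive on $K_*\setminus\{z_*\}$. Every $z\in\Sigma$ near $z_*$ is a recession point. It is also a convex combination of extreme points in $\Sigma\cap T_z\cap(z+V)$, and these points tend to $z_*$ as $z\to z_*$.*

**PROOF.** By Lemmas 2.2(a) and 3.1, some full $Q$-set contains $[0,z_*]$. Given $w\in P$, this set contains points $z_*/2+\varepsilon a_\varepsilon$ with $a_\varepsilon\in w+V$ bounded as $\varepsilon\downarrow0$. Taking differences with the endpoints gives $z_*/2\pm\varepsilon a_\varepsilon\in Q$. Thus every cluster point of $a_\varepsilon$ lies in $T_*$. It follows that $T_*+V=\mathbb R^{2n}$, so $\ell_*$ is nonzero on $V$.

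Consequently, for $z\in\Sigma$ near $z_*$ and $V'$ near $V$, the section $Q\cap(z+V')$ has $C^1$ boundary near $z$. Any nonzero functional on $V'$ that supports this section from below at $z$ is a positive multiple of $\ell_z|_{V'}$. Applying this to the exposing functional proves the first assertion.

Now let $z_j\to z_*$ in $\Sigma$ and $V_j\to V$. The sections $K_j=Q\cap(z_j+V_j)$ are uniformly bounded for large $j$, and their cluster points lie in $K_*$. Let $a_j\in O$ be the point of $P$ in $z_j+V_j$. Then $a_j\to a_*\in K_*\cap O$, and $\ell_*(a_*)>0$.

Let $p_j$ be the last point of $\operatorname{conv}K_j$ on the ray from $a_j$ through $z_j$. Since $\ell_*\ge0$ on $\operatorname{conv}K_*$, we have $p_j\to z_*$. Choose a unit functional $m_j$ on $V_j$ with $m_j(a-p_j)\ge0$ for all $a\in K_j$. Every point of $K_*\cap O$ is a limit of points of $K_j$. Hence every limit of the $m_j$ is nonnegative on $V\cap\{\ell_*>0\}$, and so is a positive multiple of $\ell_*|_V$. The faces
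$$\{a\in\operatorname{conv}K_j:m_j(a-p_j)=0\}$$
therefore shrink to $z_*$.

For large $j$, write $p_j$ as a convex combination of extreme points $p^i$ of this face. They lie in $\Sigma$ near $z_*$, so they are recession points by Lemma 3.1. Each $\ell_{p^i}|_{V_j}$ is a positive multiple of $m_j$. Hence $\ell_{p^i}(a_j)>0$ and $\ell_{p^i}(p^k)=0$ for all $i,k$. Repeated use of (5) gives $a_j+tp_j\in O$ for all $t\ge0$, and so $[a_j,p_j)\subset O$. Since $z_j\in\Sigma$, we must have $z_j=p_j$.

The sequences were arbitrary. We have thus proved the assertion about convex combinations, and also that
$$\ell_z\ge0\ \text{ on }Q\cap(z+V')\qquad\text{for }z\in\Sigma\text{ near }z_*\text{ and }V'\text{ near }V. \tag{6}$$

Write such a $z$ as a convex combination of extreme points $p^i\in T_z\cap(z+V)$ as above. If $p^i\ne z$, every point near $p^i$ lies in $z+V'$ for some $V'$ near $V$. By (6), $p^i$ is then a local minimizer of $\ell_z$ on $Q$. Therefore $\ell_{p^i}=\ell_z$ for every $i$. Applying (5) successively at the points $p^i$ proves (5) at $z$. ∎

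Fix an open neighborhood $W$ of $z_*$ such that $Z=\Sigma\cap W$ consists of recession points. In the next two lemmas, *line* and *plane* are meant in the projective space of $\mathbb R^{2n}$. The points other than $z$ on a line through $z$ can be written as $a+tz$, $t\in\mathbb R$.

**LEMMA 3.3.** (a) *If $z$ is a recession point, no line through $z$ in $T_z$ meets both $O$ and $U$.*

(b) *If $z\in Z$, every line through $z$ not contained in $T_z$ meets $\Sigma$ in exactly one further point.*

(c) *If $z\in Z$ and $\Lambda\subset\Sigma$ is a line not contained in $T_z$, then the line joining $z$ to $\Lambda\cap T_z$ lies in $\Sigma$.*

**PROOF.** (a) Suppose that $a\in O\cap T_z$ and $a+tz\in U$. Changing signs, we may assume $t>0$. A small perturbation of $a$ with $\ell_z(a)>0$ contradicts (5).

By (a) and (5), no line meeting $Z$ contains four points that lie, in cyclic order, in $O,U,O,U$.

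(b) Let $\ell_z(a)>0$. By (5), $\{t:a+tz\in O\}=(\tau,\infty)$ for a finite $\tau$. Suppose that $a+\sigma z\in Q$ for some $\sigma<\tau$. Choose $R>\tau-\sigma$ so large that the segment $z+s(a+\sigma z)$, $|s|\le1/R$, lies in $W$ and runs from $U$ to $O$.

Take $b\in O$ near $a+\sigma z$ and $c\in U$ near $a+\tau z$. Then $z'=(c-b)/(\tau-\sigma)$ is near $z$. The segment $z'+sb$, $|s|\le1/R$, still runs from $U$ to $O$ in $W$, so the line through $b$ and $c$ meets $Z$. But its points $b-Rz'$, $b$, $c$, $b+Rz'$ lie in $U,O,U,O$. This is a contradiction.

(c) A line in $\Sigma$ through $z$ would be tangent, so $z\notin\Lambda$. Let $\Lambda'$ be the joining line, and remove $\Lambda\cup\Lambda'$ from the plane that they span. Every remaining point lies on a nontangent line through $z$. By (b), that line meets $\Sigma$ only at $z$ and on $\Lambda$. The remainder therefore misses $\Sigma$. It has two components, and it meets both $O$ and $U$ near $z$. Since $\Lambda'$ lies in the closure of each component, $\Lambda'\subset\Sigma$. ∎

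**LEMMA 3.4.** *There is a quadratic form $q$, with nonzero derivative at $z_*$, such that $Q=\{q\ge0\}$ near $z_*$. It is indefinite on $T_*$ and negative definite on $V\cap T_*$. Every point of $\Sigma$ near $z_*$ is extreme.*

**PROOF.** Near $z_*$, the set $\Sigma\cap(z_*+V)$ is a manifold of dimension $n-1\ge1$. By Lemma 3.2, there are thus points of $Z\setminus T_*$ arbitrarily close to $z_*$. Let $z_0$ be one of them, and put $T_0=T_{z_0}$. The line through $z_*$ and $z_0$ meets both $O$ and $U$, so $z_*\notin T_0$ by Lemma 3.3(a).

Write $T_0=Y\oplus\mathbb Rz_0$. By Lemma 3.3(b), $\Sigma\cap(z_*+T_0)$ is a graph
$$z(\xi)=z_*+\xi+g(\xi)z_0,\qquad\xi\in Y,$$
with $O$ on one side and $U$ on the other. Both sets are open, so $g$ is continuous. Also $g(0)=0$.

Divide the nonzero $d\in Y$ into sets $D_+$, $D_-$ and $D_0$, according as the line through $z_0$ and $d$ meets $O$, meets $U$, or lies in $\Sigma$. The sets $D_\pm$ are open symmetric cones. They are disjoint by Lemma 3.3(a). They are nonempty because $T_0$ meets both $P$ and $V$ nontrivially. The complement of a hyperplane of $Y$ is dense and projectively connected, so $D_0$ must span $Y$.

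For small $\xi$ we have $z(\xi)\in Z$, and $z_0\notin T_{z(\xi)}$ by Lemma 3.3(a). Given $d\in D_0$, Lemma 3.3(c) provides a line in $\Sigma$ joining $z(\xi)$ to a point $d+\sigma z_0$. Hence
$$t\mapsto g(\xi+td)\ \text{ is affine for all small }\xi\text{ and all }d\in D_0.$$
In a basis chosen from $D_0$, the function $g$ is affine in each variable near $0$. It is therefore a polynomial there, and its Hessian forms vanish on $D_0$.

Let $k\ne0$ be any quadratic form on $Y$ that vanishes on $D_0$. The sets $\{k>0\}$ and $\{k<0\}$ are projectively connected and have dense union. Both must therefore be nonempty, with one contained in $D_+$ and the other in $D_-$. Thus $k$ is indefinite and does not change sign on $D_+$. An indefinite form changes sign near each of its zeros, so $k$ has no zero in $D_+$. Evaluating at one point of $D_+$ shows that the forms vanishing on $D_0$ make up a space of dimension at most one.

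The function $g$ is not affine near $0$, since $\Sigma$ does not lie in $T_*$ near $z_*$. Its Hessian is consequently $\varphi(\xi)k$, with $k$ a fixed indefinite form and $\varphi$ a nonzero polynomial. Diagonalize $k$. For each $j$ there is $i\ne j$ with $k_{ii}\ne0$, and
$$k_{ii}\,\partial_j\varphi=\partial_j\partial_{ii}g=\partial_i\partial_{ij}g=0.$$
So near $0$ the function $g$ equals a quadratic polynomial $\tilde g$ with indefinite quadratic part. With the appropriate sign, the form
$$q(tz_*+\xi+sz_0)=\pm\big(st-t^2\tilde g(\xi/t)\big)$$
describes $Q$ near $z_*$, has nonzero derivative there, and is indefinite on $T_*$.

For nonzero $d\in V\cap T_*$ and small $t\ne0$, Lemma 3.2 gives $z_*+td\notin Q$. Thus $t^2q(d)=q(z_*+td)<0$. By continuity, $q$ is also negative definite on $V\cap T_z$ for $z\in\Sigma$ near $z_*$. The extreme points $p^i$ that represent $z$ in Lemma 3.2 satisfy $q(p^i-z)=q(p^i)=0$. They therefore all equal $z$. ∎

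**PROOF OF THEOREM 3.1.** Let $\beta$ be the symmetric bilinear form of $q$. Shrink $W$ so that $Q=\{q\ge0\}$ in $W$, the derivative of $q$ does not vanish there, and $Z$ is connected and consists of extreme points.

Suppose that $z$ is a recession point near which $Q=\{q\ge0\}$, and that $\beta(z,\cdot)\ne0$. For $a\in T_z=\ker\beta(z,\cdot)$ we have $q(z+ta)=t^2q(a)$. Lemma 3.3(a) then gives
$$q(a)>0\ \Rightarrow\ a\in Q,\qquad q(a)<0\ \Rightarrow\ a\notin O. \tag{7}$$
If (7) holds throughout an open set, then $Q=\{q\ge0\}$ in that set, because $q$ is indefinite and $Q=\operatorname{cl}O$. We shall prove (7) for every $a$.

*Step 1: agreement along a two-dimensional subspace.* Since $q$ is indefinite on $T_*$, there is $d\in T_*$ such that $q(d)=0$ and $\beta(d,\cdot)$ does not vanish on $T_*$. Put $\Pi=\operatorname{span}\{z_*,d\}$. Then $q$ vanishes on $\Pi$, and $u\mapsto\beta(u,\cdot)$ is injective on $\Pi$.

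For $u\in\Pi\setminus\mathbb Rz_*$, the function $\beta(u,\cdot)$ vanishes at $z_*$ and has nonzero derivative along $Z$. It therefore takes both signs on $Z$, and so does $\beta(a,\cdot)$ for $a$ near $u$. Every such $a$ lies in some $T_z$ with $z\in Z$, and so satisfies (7). Hence $Q=\{q\ge0\}$ near every point of $\Pi\setminus\{0\}$.

*Step 2: $O$ is convex along every nonzero $u\in\Pi$.* We may assume $u\notin\mathbb Rz_*$. Let $a,a+u\in O$. As in Lemma 3.1, it suffices to prove $[a,a+u]\subset Q$. By density we may assume $\ell_*(a)\ne0$.

Take $c=Rz_*$, where $|R|$ is large and $R\,\ell_*(a)>0$. Then $a+c\in O$. The vectors $c$ and $c\pm u$ are multiples of points of $Z$, so they are extreme.

Choose $u'$ and $c'$ with $\beta(u,u')=\beta(c,c')=1$ and $\beta(u,c')=\beta(c,u')=0$. By Step 1, the set $\{-a,\,0,\,u+\varepsilon u',\,c+\varepsilon c'\}$ is strict for small $\varepsilon>0$. So some full $Q$-set $G$ contains $\{-a,0,u,c\}$. By Lemma 3.1, $G$ contains the sides $[0,c]$ and $[u,c]$ of the triangle $\Delta=\operatorname{conv}\{0,u,c\}$. It then also contains the median $[0,(u+c)/2]$.

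We claim that $\Delta\subset G$. For $p\in\Delta$, let $p+\delta(p)$ be the point of $G$ in $p+V$. The map $\delta$ is continuous and vanishes on the median. It is enough to show that its zero set is open in the relative interior of $\Delta$.

Let $\bar p$ be an interior zero. Choose independent $u_1,u_2\in\Pi$ such that, for $p\in\Delta$ near $\bar p$, points $p-s_iu_i$ and $p+t_iu_i$ lie on the two sides already in $G$. Here $s_i,t_i>0$ depend continuously on $p$. With $\delta=\delta(p)$, the differences $s_iu_i+\delta$ and $t_iu_i-\delta$ belong to $Q$. For $p$ near $\bar p$, Step 1 yields
$$2s_i\beta(u_i,\delta)+q(\delta)\ge0,\qquad-2t_i\beta(u_i,\delta)+q(\delta)\ge0\qquad(i=1,2).$$
Thus $q(\delta)\ge0$ and $\beta(u_i,\delta)=O(|\delta|^2)$, so $\beta(z_*,\delta)=O(|\delta|^2)$. If $\delta(p_j)\ne0$ for some $p_j\to\bar p$, a cluster point of $\delta(p_j)/|\delta(p_j)|$ is a unit vector of $V\cap T_*$ on which $q\ge0$. This contradicts Lemma 3.4, and the claim follows.

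In particular $[0,u]\subset G$. Since $-a\in G$, we obtain $[a,a+u]\subset Q$.

*Step 3: conclusion.* By Steps 1 and 2, every nonzero $u\in\Pi$ is a recession point near which $Q=\{q\ge0\}$. Since $\dim\Pi=2$, every $a\in\mathbb R^{2n}$ satisfies $\beta(u,a)=0$ for some such $u$. Hence (7) holds everywhere, and $Q=\{q\ge0\}$. The form $q$ is positive definite on $P$ and negative definite on $V$, so it has signature $(n,n)$. ∎

## 4. Direction-dependent hypomonotonicity

Every cone of the form (H) is a secant cone. For large $c$ we may take $P=\operatorname{gph}(cI)$ and $V=\operatorname{gph}(-cI)$. A point $(x,y)\in Q$ is approximated by the interior points $(x,y+\varepsilon x)$ if $x\ne0$, and by $(\varepsilon y,y)$ if $x=0\ne y$. The boundary need not have any $C^1$ patch, so a different argument is required.

**THEOREM 4.1.** *If a cone of the form (H) has the four-point property, then $\psi$ is a quadratic form.*

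**PROOF.** Let $x_1,x_2,x_3$ be affinely independent, and let $\eta>0$. Solving successively for $y_1,y_2,y_3$, we can arrange that
$$\langle x_i-x_j,y_i-y_j\rangle=\eta-\psi(x_i-x_j)\qquad(i<j).$$
The three pairs $(x_i,y_i)$ form a strict set, so they lie in a full $Q$-set $G$.

Take weights $\lambda_i\ge0$ with sum one, and put $\bar x=\sum\lambda_ix_i$ and $\bar y=\sum\lambda_iy_i$. By Lemma 2.1, for every large $c$ there is $(x,y)\in G$ with $y=c(\bar x-x)$. Averaging the inequalities between this point and the three given ones yields
$$0\le\sum_{i<j}\lambda_i\lambda_j\big(\eta-\psi(x_i-x_j)\big)+\langle\bar x-x,\bar y\rangle-c|\bar x-x|^2+\sum_i\lambda_i\psi(x_i-x).$$
Since $\psi$ has at most quadratic growth, $x\to\bar x$ as $c\to\infty$. Discard the term containing $c$, pass to the limit, and let $\eta\downarrow0$. This gives
$$\sum_{i<j}\lambda_i\lambda_j\psi(x_i-x_j)\le\sum_i\lambda_i\psi(x_i-\bar x). \tag{8}$$
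By continuity, (8) holds for all triples.

Put $E(u,d)=\psi(u+d)+\psi(u-d)-2\psi(u)-2\psi(d)$. For the points $u,-u,d$ with weights $(1-\varepsilon)/2,\ (1-\varepsilon)/2,\ \varepsilon$, inequality (8) becomes
$$\varepsilon E(u,d)\le E(u,\varepsilon d)\qquad(0<\varepsilon<1).$$
Integrate in $u$ against a nonnegative smooth function with compact support. The right side is then $O(\varepsilon^2)$, as one sees by moving the second difference onto the test function. Hence $E\le0$. But $E(u+d,u-d)=-2E(u,d)$, so $E=0$. A continuous function satisfying the parallelogram law is a quadratic form (Jordan and von Neumann 1935). ∎

**PROOF OF THEOREM 1.3.** If $\psi$ is a quadratic form, then $\langle x,y\rangle+\psi(x)$ has signature $(n,n)$. Theorems 3.1 and 4.1 therefore show that $Q$ lacks the four-point property, and Theorem 2.1 applies. ∎

**PROOF OF THEOREM 1.2.** Under (c), suitable linear coordinates turn $Q$ into $\{|v|\le|w|\}$. Every nonexpansive mapping from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to all of $\mathbb R^n$ (Kirszbraun 1934). Thus maximal $Q$-sets are full, and Lemma 2.1 gives (a) and (b). If (c) fails, the multifunction of Theorem 1.3 violates both (a) and (b). ∎

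## 5. Three modifications of hypomonotonicity

The first application shows that (1) can be neither weakened nor strengthened freely, even by a small smooth amount.

**COROLLARY 5.1.** *Let $n\ge2$, and let $q_r$ be the quadratic form in (1). Let $\chi\ge0$ be even, homogeneous of degree two, and $C^\infty$ away from the origin. Suppose that $\chi$ vanishes near one nonzero zero of $q_r$ and is positive at another. For every sufficiently small $\varepsilon\ne0$, the conclusions of Theorem 1.3 hold for $Q=\{q_r+\varepsilon\chi\ge0\}$.*

**PROOF.** For small $\varepsilon$ this is a secant cone whose boundary is smooth away from the origin, so (S) holds. Its boundary contains an open piece of the irreducible quadric $\{q_r=0\}$, but not the whole quadric. Hence $Q$ is not quadratic. ∎

The second application allows a tolerance in the angle between $x$ and $y$.

**COROLLARY 5.2.** *For $n\ge2$, $r\ge0$ and $0<|\theta|<1$, the conclusions of Theorem 1.3 hold for*
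$$Q=\{(x,y):\langle x,y\rangle+\theta|x||y|+r|x|^2\ge0\}.$$

**PROOF.** Take $P=\operatorname{gph}I$ and $V=\operatorname{gph}(-cI)$ with $c$ large. Where $x\ne0\ne y$, the defining function is smooth with nonzero $y$-gradient. Nonzero points $(x,0)$ and $(0,y)$ are limits of the interior points $(x,\varepsilon x)$ and $(\varepsilon y,y)$. Thus $Q$ is a secant cone.

A section parallel to $V$ has only two points with $x=0$ or $y=0$. It has at least three exposed points, since its convex hull has dimension $n\ge2$. So (S) holds. At $(0,\bar y)$ with $\bar y\ne0$, the tangent cone $\{\langle x,\bar y\rangle+\theta|x||\bar y|\ge0\}$ is not a half-space. Hence $Q$ is not quadratic. ∎

The last modification shows that Theorem 1.2 is false for arbitrary secant cones.

**EXAMPLE 5.1.** For $n\ge2$ and $r>0$, let
$$Q=\{(x,y):x_iy_i+r|x|^2\ge0\text{ for }i=1,\dots,n\}.$$
Fix $\gamma>nr$, put $u=y+(r+\gamma)x$, and write $x_{-i}$ for $x$ without its $i$th coordinate. The defining inequalities become
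$$\Big(x_i-\frac{u_i}{2\gamma}\Big)^2\le\frac{u_i^2}{4\gamma^2}+\frac r\gamma|x_{-i}|^2. \tag{9}$$
This is a secant cone with $P=\operatorname{gph}I$ and $V=\{u=0\}$; its interior is dense by the approximations used in §4. It is not quadratic, since its tangent cone at $(0,(1,\dots,1))$ is $\{x\ge0\}$.

On a nonempty $Q$-set, (9) makes $x_i-u_i/(2\gamma)$ a nonexpansive function of $(u_i,x_{-i})$, for the norm whose square is the right side. Extend it to a nonexpansive function $f_i$ on $\mathbb R^n$. For each $u$, the system
$$x_i=\frac{u_i}{2\gamma}+f_i(u_i,x_{-i}),\qquad i=1,\dots,n,$$
has a unique solution by the contraction principle. These solutions form a full $Q$-set containing the given one. By Lemma 2.1, statements (a) and (b) of Theorem 1.2 hold for this nonquadratic cone.
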